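# A complexity gap for finding common zeros and fixed points on generalized nonexpansive retracts in finite dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds are given for the number of operator evaluations needed to approximate a zero of a maximal monotone operator which is also a fixed point of a generalized nonexpansive mapping. The mapping is defined on a sunny generalized nonexpansive retract $K$, not necessarily convex, of a $d$-dimensional space, and a solution lies in the unit ball. The squared norm is assumed to be $C^\infty$, with positive definite Hessian, away from the origin. For a Euclidean norm, residual $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ evaluations. For every other such norm, at least $c\,\varepsilon^{-\alpha}$ evaluations are needed as $\varepsilon\to0$, where $\alpha=\max\{d/8,\ d/4-\frac12\log_2(2d)\}$. This holds even for randomized algorithms that know $K$, and even when the mapping is the identity. The coefficient $1/4$ is best possible: a new algorithm uses $O(\varepsilon^{-(d+3)/4}\log(1/\varepsilon))$ evaluations for an explicit non-Euclidean norm of this class. The largest exponent in the class is exactly $(d-1)/2$. All constants depend on the norm.

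## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth Banach space with duality mapping $J$, and put $\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Let $A\subset E\times E^*$ be maximal monotone with resolvents $J_r$, and let $T$ be a mapping on a closed set $K\subset E$. The problem considered here is to find a point of $F(T)\cap A^{-1}0$.

Hybrid methods for this problem have been developed in two settings. In the first, $K$ is convex and $\varphi(p,Tx)\le\varphi(p,x)$ for $p\in F(T)$ (see, e.g., [11]). In the second, $JK$ is convex, $\varphi(Tx,p)\le\varphi(x,p)$, and the monotone operator acts from $E^*$ to $E$ (see, e.g., [10]). Convexity of $JK$ is the condition for $K$ to admit a sunny generalized nonexpansive retraction $R_K$ [12].

Aibinu [3] combined the resolvent of the first setting with the retraction of the second. For $x_1=x\in K$ and $K_0=Q_0=K$, that iteration is
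$$
\begin{cases}
u_n=J^{-1}(\lambda_nJx_n+(1-\lambda_n)JTR_KJ_{r_n}x_n),\\
v_n=J^{-1}(\beta_nJu_n+(1-\beta_n)JTR_KJ_{r_n}x_n),\\
K_n=\{u\in K_{n-1}\cap Q_{n-1}:\varphi(u,v_n)\le\varphi(u,x_n)\},\\
Q_n=\{u\in K_{n-1}\cap Q_{n-1}:\langle x_n-u,Jx-Jx_n\rangle\ge0\},\\
x_{n+1}=R_{K_n\cap Q_n}x.
\end{cases}
$$
The convergence theorem stated in [3] assumes both that $R_K$ exists and that $K$ is convex. The recent hybrid method of Uba [17] also requires both $K$ and $JK$ to be convex. These two requirements differ outside Hilbert spaces. The proof in [3] passes between them, and no result of [3] is used below.

This raises the question of whether the convexity of $K$ can be dropped while $R_K$ is kept. The present paper measures the cost of doing so, for arbitrary algorithms, in dimension $d\ge2$. Call the norm *regular* if its square is $C^\infty$ with positive definite Hessian away from the origin. For regular norms, and problems with a solution in the unit ball, the following is proved.

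1. If $K$ is convex and $T$ satisfies the inequality used in [3], then $O(\log(1/\varepsilon))$ evaluations give residual $\varepsilon$. For a Euclidean norm this covers all instances.
2. Without convexity of $K$, every non-Euclidean norm requires at least $c\,\varepsilon^{-d/4+\frac12\log_2(2d)}$ evaluations, however close it is to a Euclidean norm.
3. Some non-Euclidean norms have exponent at most $(d+3)/4$, and the largest exponent is exactly $(d-1)/2$.

Thus no exponent lies between $0$ and $d/4-O(\log d)$. This gap depends on smoothness: if $J$ is only Lipschitz and strongly monotone, then each of $\frac12,1,\dots,\frac{d-1}2$ occurs.

The closest convergence theory that mixes the two kinds of projection is that of Bauschke, Combettes and Noll [4], which assumes a jointly convex Bregman distance. The lower bounds of [5] for Bregman methods concern convex minimization, in a dimension that grows with the number of steps. Neither gives bounds of the present kind.

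Several classical ideas are used. The upper bounds build on the centre of gravity method of Levin [13] and Newman [16], and item 1 is an adaptation of that method. Hiding a solution in one of many small caps follows Dudley's entropy bounds [6] and the lower bound method of Nemirovski and Yudin [15]. Lemma 3.4 adapts an argument of Ferus [7].

## 2. Preliminaries

Throughout, $E=(\mathbb R^d,\|\cdot\|)$ is smooth and strictly convex, and $d\ge2$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $B$ is the closed Euclidean unit ball. Coordinates are scaled so that $|x|\le\|x\|$. Positive constants $c,C$ depend only on $E$.

**Definition 2.1. Duality mapping:** Put $f=\frac12\|\cdot\|^2$. The duality mapping $J=\nabla f$ is a homeomorphism of $\mathbb R^d$, homogeneous of degree one. It is linear exactly when the norm comes from an inner product, and $E$ is then called *Euclidean*. For all $x,y,z$,
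$$\varphi(x,y)=\varphi(x,z)+\varphi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.1}$$

**Definition 2.2. Regular spaces:** A point $x\ne0$ is *regular* if $f$ is $C^\infty$ near $x$ and $D^2f(x)$ is positive definite. At such a point, homogeneity gives
$$D^2f(x)x=Jx,\qquad D^3f(x)[x,\cdot,\cdot]=0.\tag{2.2}$$
The space is *regular* if all its nonzero points are regular. In that case, for some $L\ge1$,
$$|Jx-Jy|\le L|x-y|,\qquad \langle x-y,Jx-Jy\rangle\ge L^{-1}|x-y|^2.\tag{2.3}$$
These inequalities imply $\varphi(x,y)\ge L^{-1}|x-y|^2$ and $\|x\|\le L|x|$.

**Definition 2.3. Index:** The *index* $k(E)$ is the largest number of positive eigenvalues of $D^3f(x)[\nu,\cdot,\cdot]$, over all regular points $x$ and all $\nu\in\mathbb R^d$. This form is the Hessian at $x$ of
$$h_\nu(u)=\langle\nu,Ju\rangle.$$
Up to a constant factor, $D^3f$ is the Cartan tensor of Finsler geometry.

**Definition 2.4. Generalized nonexpansive mappings:** Let $T:K\to E$ have a fixed point. It is of *left type* if $\varphi(p,Tx)\le\varphi(p,x)$ for all $x\in K$ and $p\in F(T)$. It is of *right type* if $\varphi(Tx,p)\le\varphi(x,p)$ for all such $x,p$. The name *generalized nonexpansive* refers to the left type in [3] and to the right type in [9]. Both are allowed here.

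A *sunny generalized nonexpansive retraction* is a retraction $R:E\to K$ of right type such that $R(Rx+t(x-Rx))=Rx$ for all $x\in E$ and $t\ge0$.

**Definition 2.5. Resolvent:** For a maximal monotone $A\subset E\times E^*$ and $r>0$, the point $J_rx$ is the unique $v$ with $Jx\in Jv+rAv$. If $A$ is the normal cone operator of a nonempty closed convex set $S$, then $A^{-1}0=S$. In this case $v=J_rx$ is characterized, for every $r$, by
$$v\in S,\qquad \langle u-v,Jx-Jv\rangle\le0\quad(u\in S).\tag{2.4}$$

**Definition 2.6. Complexity:** An *instance* consists of a closed set $K$ with a sunny generalized nonexpansive retraction $R_K$, a mapping $T:K\to E$ of a stated type, and a maximal monotone operator $A$. The set $F(T)\cap A^{-1}0$ must contain a point of norm at most one. A point $x$ is an *$\varepsilon$-solution* if
$$\max\{\|x-J_1x\|,\ \|x-R_Kx\|,\ \|R_Kx-TR_Kx\|\}\le\varepsilon.$$
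An *evaluation* returns one value of $R_K$, of $T$, or of some $J_r$. An algorithm knows the norm and chooses its evaluations adaptively. All other computation is free.

Let $N_E(\varepsilon)$ be the least worst-case number of evaluations with which a deterministic algorithm finds an $\varepsilon$-solution of every instance. The *exponent* of $E$ is
$$\alpha(E)=\limsup_{\varepsilon\to0}\frac{\log N_E(\varepsilon)}{\log(1/\varepsilon)}.$$

Four known results will be used.

**Lemma 2.7** ([9, 12]). *A nonempty closed set $K\subset E$ admits a sunny generalized nonexpansive retraction if and only if $JK$ is closed and convex. The retraction is unique and satisfies*
$$\langle x-R_Kx,Jy-JR_Kx\rangle\le0\qquad(x\in E,\ y\in K).$$

**Lemma 2.8** ([8]). *A closed half-space whose interior does not contain the centroid of a convex body contains at most $2/3$ of the volume of that body.*

**Lemma 2.9** ([1, 2]). *Write $r=2^{4a+b}j$ with $j$ odd and $0\le b\le3$, and put $\rho(r)=8a+2^b$. A linear space of real $r\times r$ matrices whose nonzero members are all invertible has dimension at most $\rho(r)$.*

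Observe that $\rho(r)\le\min\{r,\ 2\log_2r+2\}$.

**Lemma 2.10** ([14]). *Suppose that a closed convex surface of class $C^2_+$ in $\mathbb R^3$ has constant width. If its principal curvatures satisfy $(\kappa_1-a)(\kappa_2-a)\le0$ everywhere, for some constant $a$, then it is a sphere.*

Lemma 2.10 is needed only for Corollary 3.8.

## 3. Main Results

**Lemma 3.1.** *Assume (2.3), and put $\gamma=1/(4L^5)$. Given $x$ and $\varepsilon>0$, three evaluations either show that $x$ is an $\varepsilon$-solution or produce vectors $a,b$ with $|a|+|b|=1$ and*
$$\langle w-x,a\rangle+\langle Jw-Jx,b\rangle\le-\gamma\varepsilon\qquad(w\in F(T)\cap A^{-1}0).\tag{3.1}$$
*If $E$ is regular, $K$ is convex and $T$ is of left type, then one can take $b=0$, except possibly when $R_Kx=0\ne x$.*

*Proof.* Compute $v=J_1x$, $z=R_Kx$ and $y=Tz$. Suppose that $x$ is not an $\varepsilon$-solution, and put $\varepsilon'=\varepsilon/L$.

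Suppose first that $|x-v|>\varepsilon'$. Monotonicity gives $\langle w-v,Jx-Jv\rangle\le0$. Take $b=0$, and let $a$ be the unit vector along $Jx-Jv$. By (2.3),
$$\langle w-x,a\rangle\le-L^{-2}|x-v|.$$

Suppose next that $|x-z|>\varepsilon'/(4L^2)$. Take $a=0$, and let $b$ be the unit vector along $x-z$. Lemma 2.7 and (2.3) give
$$\langle Jw-Jx,b\rangle\le-L^{-1}|x-z|.$$
If $K$ is convex and $z$ is regular, apply Lemma 2.7 to $z+t(w-z)$ instead, divide by $t$, and let $t\downarrow0$. This gives $\langle w-z,D^2f(z)(x-z)\rangle\le0$. The unit vector $a$ along $D^2f(z)(x-z)$ then satisfies $\langle w-x,a\rangle\le-L^{-2}|x-z|$, so $b=0$ can be used.

In the remaining case, $|z-y|>\varepsilon'$ and $|x-z|\le\varepsilon'/(4L^2)$. For $T$ of left type, (2.1) gives $2\langle w-z,Jz-Jy\rangle\le-\varphi(z,y)$. With $b=0$ and $a$ the unit vector along $Jz-Jy$,
$$\langle w-x,a\rangle\le-\frac{|z-y|}{2L^2}+|x-z|\le-\frac{\varepsilon'}{4L^2}.$$
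For $T$ of right type, (2.1) gives $2\langle z-y,Jw-Jz\rangle\le-\varphi(y,z)$. With $a=0$ and $b$ the unit vector along $z-y$,
$$\langle Jw-Jx,b\rangle\le-\frac{|z-y|}{2L}+L|x-z|\le-\frac{\varepsilon'}{4L}.$$
Each case implies (3.1). ∎

Inequality (3.1) forces $|x-w|\ge\gamma\varepsilon/L$. Under (2.3), a lower bound for finding $\varepsilon$-solutions therefore also applies to approaching the solution set in norm.

The next lemma is a centre of gravity method that works on two families of sets at once. It is allowed to test points only in a set $Z$, which need not be convex.

**Lemma 3.2.** *Let $0<\eta\le1/2$, and let $\mathcal P,\mathcal Q$ be finite families of compact convex subsets of $2B$. Let $Z$ meet every segment from a point of $\bigcup\mathcal P$ to a point of $\bigcup\mathcal Q$. Suppose that a test at $z\in Z$ either succeeds or returns a vector $\ell$.*

*There is a procedure that makes at most $C(|\mathcal P|+|\mathcal Q|)\log(1/\eta)$ tests. One of its tests succeeds whenever some Euclidean ball $D$ of radius $\eta$ has both of the following properties:*

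*(i) $D$ lies in a member of $\mathcal P$ and in a member of $\mathcal Q$;*

*(ii) every vector $\ell$ returned at a point $z\in Z$ satisfies $\langle u-z,\ell\rangle<0$ for all $u\in D$.*

*Proof.* Discard a member as soon as its volume is less than that of $\eta B$. While both families are nonempty, choose a member of each, with centroids $p$ and $q$, and test a point $z\in Z\cap[p,q]$. Stop if the test succeeds or returns $\ell=0$. Otherwise intersect all members with $\{u:\langle u-z,\ell\rangle\le0\}$.

Since $z\in[p,q]$, one of $\langle p-z,\ell\rangle$ and $\langle q-z,\ell\rangle$ is nonnegative. By Lemma 2.8, one of the two chosen members loses at least a third of its volume. This can happen to each member at most $1+d\log(2/\eta)/\log(3/2)$ times, which proves the bound.

Under (i) and (ii), $\ell$ is never zero and the members containing $D$ are never discarded. The procedure can then stop only through a successful test. ∎

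Lemmas 3.1 and 3.2 will be combined as follows. Let $M\ge0$ be a constant, and let $\Lambda$ be a symmetric matrix of operator norm at most $L$. The test at $z$ is that of Lemma 3.1, and
$$\ell=a+\Lambda b,\qquad \eta=\frac{\gamma\varepsilon}{2(2M+L)}.\tag{3.2}$$
Suppose that $|Ju-\Lambda u|\le M\eta$ holds both at $u=z$ and at a solution $u=w$. Since $|\ell|\le L$, (3.1) gives
$$\langle u-z,\ell\rangle\le-\gamma\varepsilon+(2M+L)\eta<0\qquad(u\in w+\eta B).\tag{3.3}$$

The lower bound needs regularity at only one point.

**Lemma 3.3.** *Suppose that $k=k(E)\ge1$. There is a compact sunny generalized nonexpansive retract $K$ with the following property, where $T$ is the identity on $K$. For all small $\varepsilon$, an algorithm that finds an $\varepsilon$-solution of every instance $(K,T,A)$ needs at least $c\,\varepsilon^{-k/2}$ resolvent evaluations in the worst case. This holds even if the algorithm knows $K$, is randomized, and is only required to succeed with probability $1/2$.*

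*Proof.* **Step 1: The retract.** Choose a regular point $x_0$ and a vector $\nu$ that attain the index. By homogeneity, assume $\|x_0\|=1/2$. Put $G=D^2f(x_0)$, and let $H$ be the quadratic form $v\mapsto D^3f(x_0)[\nu,v,v]$.

By (2.2), adding a multiple of $x_0$ to $\nu$ does not change $H$. So assume $\langle G\nu,x_0\rangle\ne0$. Take a $k$-dimensional subspace on which $H$ is positive definite, and project it along $x_0$ into $(G\nu)^\perp$. By (2.2), this projection preserves the values of $H$. Its image is therefore a $k$-dimensional subspace $V\subset(G\nu)^\perp$ on which $H(v)\ge3\lambda|v|^2$ for some $\lambda>0$.

Write $h=h_\nu$. Choose a closed Euclidean ball $U$ about $x_0$, inside the unit ball of $E$, near which $h$ is smooth and on which
$$D^2h(u)[v,v]\ge H(v)-\lambda|v|^2\qquad(u\in U,\ v\in\mathbb R^d).$$
For small $\kappa>0$, define
$$\sigma(v)=J^{-1}(Jx_0+Gv),\qquad K=\{\sigma(v):v\in V,\ |v|\le\kappa\}.$$
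The set $JK$ is compact and convex, so Lemma 2.7 applies. Also $h\equiv h(x_0)$ on $K$, because $V\perp G\nu$.

The map $\sigma$ is smooth near $0$, and $\sigma'(0)$ is the identity. Hence $\kappa$ can be fixed so that $K\subset U$, so that $|\sigma(v)-\sigma(v')|\ge|v-v'|/2$ on the defining disc, and so that
$$H(y-y')\ge2\lambda|y-y'|^2\qquad(y,y'\in K).$$

**Step 2: A convex set that narrowly misses $K$.** Let $L_0$ be a Lipschitz constant of $h$ on $U$ for the norm $\|\cdot\|$, and put $\delta^2=24L_0\varepsilon/\lambda$. By a volume argument, $K$ contains points $w_1,\dots,w_m$ with $|w_i-w_j|\ge\delta$ for $i\ne j$, where $m\ge(\kappa/(2\delta))^k$. Let
$$S_0=\operatorname{conv}\{(w_i+w_j)/2:i\ne j\}.$$
Every $u\in S_0$ is a convex combination $\sum\mu_iw_i$ with all $\mu_i\le1/2$. In particular, $\sum_{i\ne j}\mu_i\mu_j\ge1/2$.

Put $H_1(v)=H(v)-\lambda|v|^2$. Apply Taylor's formula at $u$ to each $h(w_i)$ and average. The linear terms cancel, so
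$$h(x_0)-h(u)\ge\frac12\sum_i\mu_iH_1(w_i-u)=\frac14\sum_{i,j}\mu_i\mu_jH_1(w_i-w_j)\ge\frac{\lambda\delta^2}{8}.$$
Since $h\equiv h(x_0)$ on $K$, it follows that
$$\|u-y\|\ge3\varepsilon\qquad(u\in S_0,\ y\in K).\tag{3.4}$$

**Step 3: Hiding the solution.** For $1\le i\le m$, put $S_i=\operatorname{conv}(S_0\cup\{w_i\})$. For $0\le i\le m$, let $A_i$ be the normal cone operator of $S_i$. Then $(K,T,A_i)$ is an instance for each $i\ge1$, with solution $w_i$.

Let $v$ be the value at $x$ of a resolvent of $A_0$. At most one index $i$ satisfies $\langle w_i-v,Jx-Jv\rangle>0$, since the midpoint of two such points would violate (2.4). For every other index, (2.4) shows that the resolvents of $A_i$ also take the value $v$ at $x$.

Consider an algorithm that makes at most $N$ resolvent evaluations, and fix its random choices. Run it on $A_0$ for at most $N$ such evaluations, and count its output, if any, as one more evaluation point. For all but at most $N+1$ indices $i$, the resolvents of $A_i$ and $A_0$ agree at all these points.

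For such an index, the run on $A_i$ is the same, and its output $x$ satisfies $J_1x\in S_0$. Since $R_Kx\in K$, (3.4) shows that $x$ is not an $\varepsilon$-solution. The success probability, averaged over $i$, is thus at most $(N+1)/m$. Hence $N\ge m/2-1\ge c\,\varepsilon^{-k/2}$. ∎

It remains to show that a regular non-Euclidean norm has a large index. This is where smoothness on the whole sphere enters.

**Lemma 3.4.** *Let $h\in C^\infty(\mathbb R^d\setminus\{0\})$ be positively homogeneous of degree one. If the largest rank of $D^2h$ is $r\ge1$, then $d\le r+\rho(r)$.*

*Proof.* Put $m=d-r$. Only the case $m\ge2$ needs proof. Let $U$ be the open set on which the rank is $r$. For $x\in U$, put $Y_x=\ker D^2h(x)$. This subspace has dimension $m$, depends continuously on $x$, and contains $x$ by homogeneity.

**Step 1: The fibres of $\nabla h$ are flat.** Fix $x\in U$. By the constant rank theorem, $\nabla h=\chi\circ\pi$ near $x$, where $\pi$ is a submersion into $\mathbb R^r$ with $\pi(x)=0$, and $\chi$ is an immersion. Put $Y(t)=(\operatorname{ran}\chi'(t))^\perp$.

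Since the Hessian is symmetric, $y\in Y_y=Y(\pi(y))$ for $y$ near $x$. The $m$-dimensional fibre $\pi^{-1}(t)$ is therefore an open subset of $Y(t)$. In particular, $\nabla h(y)$ and $Y_y$ are constant for $y$ near $x$ in $Y_x$.

This holds at every point of $U$. Hence the set of $y\in Y_x\cap U$ with $\nabla h(y)=\nabla h(x)$ and $Y_y=Y_x$ is both open and closed in $Y_x\cap U$. So it contains the connected component of $x$ in $Y_x\cap U$.

**Step 2: A fibre extends to all of $Y_x\setminus\{0\}$.** Keep $x,\pi,\chi$ fixed. For $t$ near $0$, choose linear isomorphisms $\Phi(t):\mathbb R^m\to Y(t)$ that depend smoothly on $t$. Let $S$ be the set of $s\in\mathbb R^m\setminus\{0\}$ such that, for all sufficiently small $t$,
$$\Phi(t)s\in U,\qquad Y_{\Phi(t)s}=Y(t),\qquad\nabla h(\Phi(t)s)=\chi(t).\tag{3.5}$$

Suppose that $\Phi(0)s_0\in U$. There is an open ball $D$ about $s_0$ with $\Phi(t)D\subset U$ for all small $t$. For each such $t$, Step 1 shows that (3.5) holds for every $s\in D$ as soon as it holds for one. Consequently,
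$$D\subset S\quad\text{or}\quad D\cap S=\emptyset.\tag{3.6}$$
It follows that $S$ is open.

To see that $S$ is nonempty, take a smooth local section $y(t)$ of $\pi$ with $y(0)=x$. Then $y(t)=\Phi(t)s(t)$ with $s(t)$ continuous, and $s(t)$ satisfies (3.5). The preceding argument, with $s_0=s(0)$, gives $D\subset S$.

Let $\Psi(s)$ be the derivative of $t\mapsto\Phi(t)s$ at $0$. It is a $d\times r$ matrix that depends linearly on $s$. Differentiating (3.5) gives
$$D^2h(\Phi(0)s)\,\Psi(s)=\chi'(0)\qquad(s\in S).\tag{3.7}$$
By continuity, this also holds at any nonzero limit point $s_0$ of $S$. The right side has rank $r$, so $\Phi(0)s_0\in U$. Then $s_0\in S$ by (3.6). Since $\mathbb R^m\setminus\{0\}$ is connected, it equals $S$.

**Step 3: A space of invertible matrices.** For $s\ne0$, the Hessian in (3.7) vanishes on $Y(0)$, while $\chi'(0)$ is injective. Thus $\Psi(s)$, followed by the quotient map onto $\mathbb R^d/Y(0)$, is an isomorphism between spaces of dimension $r$. It depends linearly on $s\in\mathbb R^m$, so Lemma 2.9 gives $m\le\rho(r)$. ∎

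**Theorem 3.5.** *Let $E$ be a regular space of dimension $d\ge2$. The following hold for all sufficiently small $\varepsilon$.*

*(i) If $E$ is Euclidean, then $N_E(\varepsilon)\le C\log(1/\varepsilon)$. In every regular space, the same bound holds on the instances with $K$ convex and $T$ of left type.*

*(ii) If $E$ is not Euclidean, then*
$$c\,\varepsilon^{-k(E)/2}\le N_E(\varepsilon)\le C\,\varepsilon^{-(d-1)/2}\log(1/\varepsilon)$$
*and*
$$k(E)\ge\max\Big\{\frac d4,\ \frac d2-\log_2(2d)\Big\}.$$
*The lower bound also holds for randomized algorithms with success probability $1/2$, with one fixed and known $K$ and with $T$ the identity on $K$.*

*Proof.* **Step 1: The lower bound.** If $E$ is not Euclidean, then some $h_\nu$ is not linear. The largest rank $r$ of its Hessian is then positive. Replacing $\nu$ by $-\nu$ if necessary shows that $k(E)\ge r/2$. By Lemma 3.4, $d\le2r$ and $d\le r+2\log_2(2d)$. This gives the estimate for $k(E)$, and Lemma 3.3 gives the lower bound.

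In the remaining steps, $w\in B$ is a solution.

**Step 2: The upper bound in (ii).** Take a $\sqrt\eta$-net of the Euclidean unit sphere with at most $C\eta^{-(d-1)/2}$ points. For each point $e$ of the net, put
$$P_e=\{u\in B:\langle u,e\rangle\ge(1-\eta/2)|u|\}+\eta B,\qquad\Lambda_e=D^2f(e).$$
These sets are convex, and one of them contains $w+\eta B$.

A unit vector $v$ with $\langle v,e\rangle\ge1-\eta/2$ satisfies $|v-e|^2\le\eta$. By (2.2) and Taylor's formula, $|Jv-\Lambda_ev|\le C_0\eta$, where $C_0$ depends only on $E$. Homogeneity and (2.3) then give
$$|Ju-\Lambda_eu|\le(C_0+2L)\eta\qquad(u\in P_e).$$
Use (3.2) with $M=C_0+2L$ and $\Lambda=\Lambda_e$. For each $e$, run Lemma 3.2 with $\mathcal P=\mathcal Q=\{P_e\}$ and $Z=P_e$. By (3.3), a run with $w+\eta B\subset P_e$ succeeds. Summing over the net gives the bound.

**Step 3: Proof of (i).** If $E$ is Euclidean, one run suffices, with $\mathcal P=\mathcal Q=\{2B\}$, $Z=2B$, $\Lambda=J$ and $M=0$.

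Now let $K$ be convex and $T$ of left type. Choose $\beta\in(0,1/2)$ so that $\langle x,Jy\rangle>0$ whenever the nonzero vectors $x,y$ make an angle of at most $4\beta$. Choose finitely many unit vectors $e$ so that every direction is within angle $\beta$ of one of them. Put
$$P_e=\{u\in2B:\langle u,e\rangle\ge|u|\cos2\beta\},\qquad\eta=\gamma\varepsilon L^{-1}\sin\beta.$$
First test the origin. If that test fails, then $|w|\ge\gamma\varepsilon/L$ by (3.1), so $w+\eta B$ lies in some $P_e$.

For each $e$, run Lemma 3.2 with $\mathcal P=\mathcal Q=\{P_e\}$ and $Z=P_e$. Return $\ell=a$ when Lemma 3.1 provides $b=0$, and return $\ell=0$ otherwise. In a cone containing $w+\eta B$, every $z\ne0$ has $\langle z,Jw\rangle>0$, so $R_Kz\ne0$ by Lemma 2.7. Thus $b=0$ throughout that run, and
$$\langle u-z,a\rangle\le-\gamma\varepsilon+\eta<0\qquad(u\in w+\eta B).$$
That run succeeds. The number of cones does not depend on $\varepsilon$, which proves (i). ∎

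The next theorem shows that the coefficient $1/4$ in the resulting exponent cannot be increased.

**Theorem 3.6.** *Let $n$ be an integer with $d/2\le n\le d-1$. For $u=(x,y)\in\mathbb R^n\times\mathbb R^{d-n}$, $u\ne0$, put*
$$\|u\|^2=|u|^2+2\tau\frac{|x|^2|y|^2}{|u|^2}.$$
*For every sufficiently small $\tau>0$, this defines a regular non-Euclidean space $E_{d,n}$. For all small $\varepsilon$,*
$$c\,\varepsilon^{-n/2}\le N_{E_{d,n}}(\varepsilon)\le C\,\varepsilon^{-(n+1)/2}\log(1/\varepsilon).$$

*Proof.* Take $\tau\le1/(4\pi)$ so small that the eigenvalues of $D^2f$ lie in $[1/2,2]$ away from the origin. The formula then defines a regular norm, with $L=2$.

Write $|x|=|u|\cos\theta(u)$ and $|y|=|u|\sin\theta(u)$, with $0\le\theta(u)\le\pi/2$. Differentiation gives $Ju=\Lambda_{\theta(u)}u$, where
$$\Lambda_\theta(x,y)=\big((1+2\tau\sin^4\theta)x,\ (1+2\tau\cos^4\theta)y\big).$$

**Step 1: The lower bound.** Let $e\in\mathbb R^{d-n}$ be a unit vector, and put $\nu=(0,e)$. Then
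$$h_\nu(x,e)=1+\frac{2\tau|x|^4}{(1+|x|^2)^2}.$$
Its Hessian in $x$ is $8\tau|x|^2I+16\tau xx^{\mathsf T}+O(|x|^4)$, which is positive definite for small $x\ne0$. So $k(E_{d,n})\ge n$, and Lemma 3.3 applies.

**Step 2: Two families of convex sets.** For $\theta\in[0,\pi/2]$, put
$$q_\theta(u)=|x|\sin\theta-|y|\cos\theta=|u|\sin(\theta-\theta(u)).$$
The functions $\sin^4$ and $\cos^4$ are $4$-Lipschitz. Hence
$$|Ju-\Lambda_\theta u|\le8\tau|\theta-\theta(u)|\,|u|\le4\pi\tau|q_\theta(u)|\le|q_\theta(u)|.\tag{3.8}$$
Define $\eta$ by (3.2) with $M=3$. Let $e$ and $e'$ range over $\sqrt\eta$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^{d-n}$. Since $d-n\le n$, both nets can be chosen with at most $C\eta^{-(n-1)/2}$ points. Let $\mathcal P_\theta$ and $\mathcal Q_\theta$ consist, respectively, of the convex sets
$$P_e=\{u\in2B:\langle x,e\rangle\sin\theta-|y|\cos\theta\ge-3\eta\},$$
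$$Q_{e'}=\{u\in2B:|x|\sin\theta-\langle y,e'\rangle\cos\theta\le3\eta\}.$$
One has $q_\theta\ge-3\eta$ on each $P_e$, and $q_\theta\le3\eta$ on each $Q_{e'}$. By continuity, every segment from a set $P_e$ to a set $Q_{e'}$ meets
$$Z_\theta=\{u:|q_\theta(u)|\le3\eta\}.$$

**Step 3: The algorithm.** Let $\theta$ range over an $\eta$-net of $[0,\pi/2]$ with at most $C/\eta$ points. For each $\theta$, run Lemma 3.2 with $\mathcal P_\theta$, $\mathcal Q_\theta$, $Z_\theta$ and $\ell=a+\Lambda_\theta b$. The total number of evaluations is at most $C\eta^{-(n+1)/2}\log(1/\eta)$.

Let $w=(x_w,y_w)\in B$ be a solution. Some $\theta$ in the net has $|q_\theta(w)|\le\eta$. Choose $e,e'$ with
$$\langle x_w,e\rangle\ge|x_w|-\eta/2,\qquad\langle y_w,e'\rangle\ge|y_w|-\eta/2.$$
The functions defining $P_e$ and $Q_{e'}$ are $1$-Lipschitz, so both sets contain $w+\eta B$. By (3.8), $|Ju-\Lambda_\theta u|\le3\eta$ at $w$ and throughout $Z_\theta$. Hence (3.3) holds, and the run for this $\theta$ succeeds. ∎

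The two theorems have the following consequences.

**Corollary 3.7.** *As $E$ ranges over the regular non-Euclidean spaces of dimension $d\ge2$,*
$$\frac d4-\frac12\log_2(2d)\le\inf_E\alpha(E)\le\frac{d+3}4,\qquad\max_E\alpha(E)=\frac{d-1}2.$$

*Proof.* Combine Theorem 3.5(ii) with Theorem 3.6 for $n=\lceil d/2\rceil$ and for $n=d-1$. ∎

**Corollary 3.8.** *If $d\in\{2,3\}$, then every regular non-Euclidean space of dimension $d$ has $\alpha(E)=(d-1)/2$.*

*Proof.* By Theorem 3.5, it suffices to show that $k(E)\ge d-1$. For $d=2$ this is already known.

Let $d=3$, and suppose that $k(E)\le1$. Fix $\nu$. For a Euclidean unit vector $x$, let $\mu_1,\mu_2$ be the eigenvalues of $D^2h_\nu(x)$ on $x^\perp$. Applying the assumption to $\nu$ and $-\nu$ gives $\mu_1\mu_2\le0$.

For large $R$, the function $R|x|+h_\nu(x)$ is the support function of a convex body of class $C^2_+$, with principal radii $R+\mu_1$ and $R+\mu_2$. Its width is constant because $h_\nu$ is odd. By Lemma 2.10 with $a=1/R$, the body is a ball, so $h_\nu$ is linear. Since $\nu$ was arbitrary, $E$ is Euclidean, a contradiction. ∎

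The last corollary concerns spaces that need not be regular.

**Corollary 3.9.** *(i) For $1<p<\infty$ with $p\ne2$, one has $N_{\ell_p^d}(\varepsilon)\ge c\,\varepsilon^{-(d-1)/2}$ for all small $\varepsilon$.*

*(ii) For each integer $j$ with $2\le j\le d$, some $d$-dimensional space satisfying (2.3) has exponent exactly $(j-1)/2$.*

*Proof.* (i) In the standard coordinates of $\ell_p^d$, every point with no zero coordinate is regular. Let $\nu$ be the last coordinate vector. Then
$$h_\nu(u_1,\dots,u_{d-1},1)=\Big(1+\sum_{i<d}|u_i|^p\Big)^{(2-p)/p}.$$
At $u_1=\dots=u_{d-1}=t>0$, its Hessian is $(2-p)(p-1)t^{p-2}(I+O(t^p))$. This is definite for small $t$. Changing the sign of $\nu$ if necessary gives $k(\ell_p^d)\ge d-1$, and Lemma 3.3 applies.

(ii) Take $E=E_{j,j-1}\oplus_2\ell_2^{d-j}$. Its duality mapping is the direct sum of that of $E_{j,j-1}$ and the identity, so (2.3) holds. Every point with nonzero first component is regular, and $k(E)\ge j-1$. Lemma 3.3 gives the lower bound.

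For the upper bound, construct $P_e$ and $\Lambda_e$ in $E_{j,j-1}$ as in Step 2 of Theorem 3.5. Repeat that step with the sets $(P_e\times\mathbb R^{d-j})\cap2B$ and the matrices $\Lambda_e\oplus I$. It uses at most $C\varepsilon^{-(j-1)/2}\log(1/\varepsilon)$ evaluations. ∎

## 4. Conclusion

In a regular finite-dimensional space, the problem posed in [3] can be solved to residual $\varepsilon$ with logarithmically many evaluations. If the convexity of $K$ is dropped and its retraction is kept, this remains possible only for Euclidean norms. For all other regular norms the exponent lies between $d/4-O(\log d)$ and $(d-1)/2$. The upper end is attained, and the lower end is sharp up to the $O(\log d)$ term. The lower bound allows full knowledge of $K$ and unlimited computation, so no choice of parameters or projection steps in a hybrid method avoids it.

The exact least exponent for $d\ge4$ is not determined here. Neither is the exact exponent of $E_{d,n}$ for $n<d-1$, which is located only within an interval of length $1/2$. Whether the logarithmic factors in the polynomial upper bounds are needed is also left open.
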